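# CONFORMALIZED SURVIVAL ANALYSIS WITH ARBITRARILY WRONG WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct a lower predictive bound (LPB) for a right-censored survival time whose finite-sample coverage does not depend on the accuracy of any fitted model. Under covariate-dependent censoring, existing conformal methods either count censored subjects as failures, which is conservative, or reweight the data, which can undercover when the fitted models are wrong. We avoid both problems when the censoring time has a *decreasing failure rate on average*, as it does when each subject drops out at their own unknown constant rate. Our LPB is then valid for arbitrary bounded weights, even if the dropout rate depends on the unobserved survival time. It also converges to the oracle bound when the models are accurate and dropout is memoryless and noninformative. We prove two converses. First, the shape condition is necessary: admitting a single smooth censoring distribution that violates it makes the two goals incompatible. Second, our rate $n^{-1/3}+\varepsilon^2$, where $\varepsilon$ is the weight error, is minimax optimal. With type-I censored data, $n^{-1/3}$ improves to $n^{-1/2}$, so general right censoring is provably harder.

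## 1 INTRODUCTION

Survival analysis predicts an event time $T>0$ from covariates $X\in\mathbb R^p$, using subjects whose follow-up may be cut short at a censoring time $C$. Let $(X_i,T_i,C_i)$, $i=1,\dots,n$, be i.i.d., and write $\tilde T=\min(T,C)$ and $e=\mathbb I\{T<C\}$. Following Davidov et al. (2025), we distinguish two forms of data.

**Type-I right censoring**: We observe $(X_i,\tilde T_i,C_i)$, so the censoring time is known even for subjects who die.

**General right censoring**: We observe $(X_i,\tilde T_i,e_i)$, so a death hides the censoring time.

In both settings, it is customary to assume the following.

**Assumption 1.1** (Conditionally independent censoring)**.** $C\perp T\mid X$.

### 1.1 THE NEED FOR BOUNDS THAT DO NOT TRUST THE WEIGHTS

We seek the same type of guarantee as Gui et al. (2024) and Davidov et al. (2025).

**Definition 1.1.** *Let $\alpha,\delta\in(0,1)$. A function $\hat L\ge 0$ computed from a dataset $\mathcal D$ is a PAC-type LPB at level $\alpha$ with tolerance $\delta$ if $\mathbb P(T_{\rm test}\ge \hat L(X_{\rm test})\mid\mathcal D)\ge1-\alpha$ with probability at least $1-\delta$.*

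Calibrating on $\tilde T$ always meets this definition, but the resulting bound can be far too small. The `focused` and `fused` methods of Davidov et al. (2025) improve on it through estimated weights, and are motivated by trials in which dropout is concentrated early. Their coverage bound loses a term equal to the weight error, and those authors single out poor weights as a way their methods can fail. This raises a question:

*For which censoring mechanisms can an LPB be valid however wrong the weights are, and still match the oracle when they are right? And does the answer depend on whether death hides the censoring time?*

### 1.2 OUR CONTRIBUTIONS

The answer is a precise form of early dropout. A distribution with survival function $G(t)=\mathbb P(C\ge t)$ has *decreasing failure rate on average* (DFRA) if $-t^{-1}\log G(t)$ is nonincreasing (Barlow & Proschan, 1975). Equivalently,

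$$G((1+\kappa)t)\ge G(t)^{1+\kappa}\qquad\text{for all } t\ge0,\ \kappa>0. \tag{1}$$

**Assumption 1.2** (Front-loaded censoring)**.** *The conditional distribution of $C$ given $(X,T)$ is almost surely DFRA.*

Every nonincreasing hazard satisfies (1), and by Jensen's inequality (1) is preserved under mixing. Assumption 1.2 therefore allows the dropout rate to be an arbitrary function of the covariates, of unmeasured frailty, and of $T$ itself. We prove the following.

1. **Validity for arbitrary weights.** Under Assumption 1.2, our `look-ahead` calibration satisfies Definition 1.1 with no error term. Assumption 1.1 is not needed (Theorem 3.3).
2. **Convergence to the oracle.** When $C\mid X,T$ is exponential with a covariate-dependent rate, the method overcovers by $O(n^{-1/3}+\varepsilon^2)$, where $\varepsilon$ is the weight error (Theorem 3.4).
3. **Necessity of the shape condition.** Among families of smooth censoring distributions that contain the exponentials, these two goals are compatible if and only if every member is DFRA (Theorem 4.1).
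4. **A separation between the two forms of data.** The rate above is optimal for general right-censored data, even under Assumption 1.1. For type-I data with accurate weights, the optimal rate is $n^{-1/2}$ (Theorem 4.2).

To our knowledge, this is the first method that can attain the oracle LPB while keeping its coverage when both fitted models are wrong and the censoring rate is an unrestricted function of the covariates.

## 2 BACKGROUND AND RELATED WORK

Let $S(t\mid x)=\mathbb P(T\ge t\mid X=x)$, and let $q_\tau(x)$ be the $\tau$-quantile of $T\mid X=x$. The oracle LPB is $q_\alpha$. We measure the conservativeness of a bound $L$ by its *excess coverage*

$$\mathcal E(L)=\mathbb E\Big[\big(S(L(X)\mid X)-(1-\alpha)\big)_+\Big],$$

where the expectation is over a fresh $X$. If the conditional density of $T$ lies in $[1/K,K]$ up to $q_\alpha(x)$, then $\mathcal E(L)$ is within a factor $K$ of the mean shortfall $\mathbb E(q_\alpha(X)-L(X))_+$.

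We treat functions fitted on independent training data as fixed. These include candidate bounds $\hat q_\tau$, $0\le\tau\le\bar\tau\le1$, that are nondecreasing in $\tau$, with $\hat q_0\equiv0$. Their true miscoverage is $\alpha(\tau)=\mathbb P(T<\hat q_\tau(X))$.

### 2.1 NAIVE CALIBRATION

The `naive` method bounds $\alpha(\tau)$ by $\mathbb P(\tilde T<\hat q_\tau(X))$, which is the bound of Peterson (1976). Candès et al. (2023, Theorem 1) show that, with continuous covariates, an LPB that is marginally valid under Assumption 1.1 alone must also cover $\tilde T$. Any improvement thus requires further information.

### 2.2 CALIBRATION WITH ESTIMATED WEIGHTS

That information is usually an accurate model. Candès et al. (2023) and Gui et al. (2024) use censoring weights for type-I data. For general censoring, Davidov et al. (2025) use an estimate of $\mathbb P(e=1\mid X)$, and Sesia & Svetnik (2025) impute the hidden censoring times. Farina et al. (2025), Si & Qiu (2025), and Mao (2026) use augmented inverse weighting, which reduces the bias to a product of two model errors. These guarantees require at least one model to be accurate. Yang & Zhao (2026) document undercoverage from misspecified weights in a competing-risks problem.

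Two examples, both satisfying Assumptions 1.1 and 1.2, show what is at stake.

**Wrong weights can break coverage.** Take two equally likely groups, with $T\sim U[1,2]$ in the first and $T=1/2$ in the second, censored at exponential rates $\mu_1$ and $\mu_2$. If the fitted models ignore the group, `focused` calibration targets the $\alpha$-quantile of $T\mid e=1$. As $\mu_1\to0$ and $\mu_2\to\infty$, this quantile tends to $1+\alpha$, whose coverage is $(1-\alpha)/2$.

**Correct weights need not give the oracle.** If $T$ and $C$ are independent exponentials with rates $\lambda$ and $\mu$, then $\tilde T\perp e$. The `naive`, `focused`, and `fused` methods all target $\frac{\lambda}{\lambda+\mu}q_\alpha$. At 70% censoring, this is 30% of the oracle bound.

Our method is valid in the first example and converges to $q_\alpha$ in the second.

### 2.3 BOUNDS UNDER DEPENDENT CENSORING

Without independence, the survival function is not identified (Tsiatis, 1975). Peterson's bounds have been tightened by restricting the dependence (Slud & Rubinstein, 1983) or the covariate effects (Honoré & Lleras-Muney, 2006). Komiyama & Matsuda (2026) bound prediction performance under unrestricted dependence. We instead restrict the shape of the censoring distribution in time.

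Our construction draws on the classical observation that mixing exponential rates produces a visibly decreasing hazard (Proschan, 1963), which also underlies tests for neglected heterogeneity (Kiefer, 1984). We turn this observation into a coverage correction using a tangent-line inequality, as in variational bounds on divergences (Nguyen et al., 2010).

## 3 PROPOSED METHOD

### 3.1 THE LOOK-AHEAD SCORE

To certify a bound $q$, we need to account for subjects who survive to $q$ but are censored before it. If dropout is front-loaded, then censoring just *after* $q$ is evidence that such subjects exist.

Fix $q=q(X)\ge0$, a weight $w=w(X)\in[1,\gamma]$, and $\kappa\in(0,1]$. The weight is a guess for $1/\mathbb P(C\ge q\mid X)$. Put $q^+=(1+\kappa)q$ and

$$R=\mathbb I\{\tilde T\ge q\},\qquad N=\mathbb I\{q\le\tilde T<q^+,\ e=0\},\qquad \psi_\kappa(r)=\frac{(1+\kappa)r-r^{1+\kappa}}{\kappa}.$$

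The look-ahead score is

$$\phi=\psi_\kappa(w)\,R+\frac{w^{1+\kappa}}{\kappa}\,N. \tag{2}$$

For $w=1$, it equals $R+N/\kappa$, the naive coverage indicator plus a credit for each subject censored in the window. For type-I data, define $\phi^{\rm I}$ by replacing $N$ with $\mathbb I\{\tilde T\ge q,\ C<q^+\}$.

**Lemma 3.1.** *Under Assumption 1.2,*
$$\mathbb E[\phi\mid X,T]\le\mathbb E[\phi^{\rm I}\mid X,T]\le\mathbb I\{T\ge q\}.$$
*If $C\mid X,T$ is exponential with rate $\mu(X)$, then also*
$$\mathbb E\phi^{\rm I}\ge\mathbb P(T\ge q)-\mathbb E\big(w\,\mathrm e^{-\mu q}-1\big)^2,\qquad 
\mathbb E\phi\ge\mathbb E\phi^{\rm I}-\frac{\gamma^2}{\kappa}\,\mathbb P(q\le T<C<q^+).$$

*Proof.* The definitions give
$$\phi^{\rm I}=\mathbb I\{T\ge q\}\,\frac{(1+\kappa)w\,\mathbb I\{C\ge q\}-w^{1+\kappa}\,\mathbb I\{C\ge q^+\}}{\kappa},\qquad
\phi=\phi^{\rm I}-\frac{w^{1+\kappa}}{\kappa}\,\mathbb I\{q\le T<C<q^+\}.$$
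Let $G$ be the survival function of $C$ given $(X,T)$. By (1),
$$\mathbb E[\phi^{\rm I}\mid X,T]\le\mathbb I\{T\ge q\}\,\psi_\kappa\big(wG(q)\big),$$
with equality when $G$ is exponential. For $r\ge0$, we have $r^{1+\kappa}\ge1+(1+\kappa)(r-1)$ and $r^\kappa\le1+\kappa(r-1)$. Hence
$$1-(r-1)^2\le\psi_\kappa(r)\le1, \tag{3}$$
and all the claims follow. $\square$

Ordinary inverse weighting has conditional mean $\mathbb I\{T\ge q\}\,wG(q)$, so too large a weight overstates coverage. Here, $wG(q)$ passes through a function that is maximized at the correct value, $1$. Under exponential censoring, an error in either direction lowers the estimated coverage.

The lemma also yields a refinement of Peterson's bound $\mathbb P(T\ge q)\ge\mathbb P(\tilde T\ge q)$.

**Proposition 3.2.** *Suppose there are no covariates, and $(\tilde T,e)$ has continuous cause-specific hazards $\lambda_{\rm cen}$ and $\lambda_{\rm ev}$ on $[0,\infty)$, for censoring and for events. Under Assumption 1.2, for every $q>0$,*
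$$\mathbb P(T\ge q)\ \ge\ \mathbb P(\tilde T\ge q)\,\exp\{q\,\lambda_{\rm cen}(q)\}.$$
*Suppose further that $\lambda_{\rm cen}$ is nonincreasing and continuously differentiable, and that for some $\eta>0$ and all $t\le q$,*
$$(\lambda_{\rm cen}(t)-\lambda_{\rm cen}(q))^2+|\lambda_{\rm cen}'(t)|\le\eta^2\le\lambda_{\rm ev}(t)^2.$$
*Then equality is attained by a law that satisfies Assumption 1.2 and has the same observed distribution.*

The proof is given in Appendix B.2.

### 3.2 LOOK-AHEAD CALIBRATION

Let $\hat w_\tau(x)\in[1,\gamma]$ be arbitrary fitted weights, and let $\kappa\in[1/n,1]$. Write $\phi_i(\tau)$ for the score of calibration subject $i$, with $q=\hat q_\tau(X_i)$ and $w=\hat w_\tau(X_i)$. Define the miscoverage estimator and its margin by

$$\hat\alpha(\tau)=1-\frac1n\sum_{i=1}^n\phi_i(\tau),\qquad 
\Delta_n=\sqrt{\frac{2Bv\log(1/\delta)}{n\kappa}}+\frac{B\log(1/\delta)}{3n\kappa},$$

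where $v=\max\{1,(\gamma-1)^2\}$ and $B=2\gamma+v-1$. On the grid $\tau_j=j\bar\tau/J$, with $J=\lceil\sqrt{n\kappa}\,\rceil$, set

$$\hat\tau=\max\big\{\tau_j:\ 0\le j\le J,\ \ \hat\alpha(\tau_k)\le\alpha-\Delta_n\text{ for all }1\le k\le j\big\}.$$

The LPB is $\hat L=\hat q_{\hat\tau}$. This step is fixed-sequence testing, as in Angelopoulos et al. (2021). The type-I version uses $\phi^{\rm I}$ in place of $\phi$.

### 3.3 THEORETICAL GUARANTEES

Our first guarantee places no accuracy requirement on the weights or the quantiles.

**Theorem 3.3** (Validity with arbitrary weights)**.** *Under Assumption 1.2, both versions of `look-ahead` calibration return a PAC-type LPB at level $\alpha$ with tolerance $\delta$, for every $n$.*

The proof is given in Appendix A.1. Three extensions follow directly.

**End of trial.** The proof uses (1) only at $t=\hat q_\tau(X)$ and the chosen $\kappa$. Suppose that $-t^{-1}\log G(t)$ is only known to be nonincreasing on an interval. Validity is preserved if we use the naive score $R$ whenever $[q,q^+]$ leaves that interval. With the interval $(0.1,10]$, this covers five of the six simulation settings of Davidov et al. (2025).

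**Other censoring shapes.** Let $\hat\Lambda(\cdot\mid x)$ be a fitted cumulative censoring hazard, continuous and strictly increasing from $0$ to $\infty$. Measuring time on the clock $\hat\Lambda(\cdot\mid X)$ changes neither $e$ nor coverage. On this clock, the method is valid whenever $\Lambda(t\mid X,T)/\hat\Lambda(t\mid X)$ is nonincreasing, where $\Lambda$ is the true cumulative censoring hazard. This strictly weakens the usual requirement $\Lambda=\hat\Lambda$. For example, in a Cox censoring model with the correct baseline, the risk score may be arbitrarily wrong.

**Accurate quantiles.** If $\bar\tau=\alpha$, then $\hat L\le\hat q_\alpha$. The LPB then has conditional coverage whenever $\hat q_\alpha\le q_\alpha$, whatever the censoring mechanism.

The next result shows that weight errors cost only power, and only at second order.

**Theorem 3.4** (Convergence to the oracle)**.** *Let $C\mid X,T$ be exponential with rate $\mu(X)$. Assume that, for some $K\ge1$:*

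*(a) $\mu\le K$, $\hat q_{\bar\tau}\le K$, and $T\mid X$ has a density bounded by $K$;*

*(b) $K^{-1}(\tau'-\tau)\le\alpha(\tau')-\alpha(\tau)\le K(\tau'-\tau)$ for $0\le\tau\le\tau'\le\bar\tau$, and $\alpha(\tau^*)=\alpha$ for some $\tau^*\le\bar\tau$.*

*Put $\varepsilon^2=\sup_\tau\mathbb E\big(\hat w_\tau(X)\,\mathrm e^{-\mu(X)\hat q_\tau(X)}-1\big)^2$. With $\kappa=n^{-1/3}$,*
$$\mathbb E\big(\alpha-\alpha(\hat\tau)\big)_+\le\varepsilon^2+c\,n^{-1/3},\qquad 
\mathbb E\,\mathcal E(\hat L)\le\mathcal E(\hat q_{\tau^*})+\varepsilon^2+c\,n^{-1/3},$$
*where $c$ depends only on $K,\gamma,\delta,\bar\tau$. The type-I version with $\kappa=1$ satisfies the same bounds with $n^{-1/2}$ in place of $n^{-1/3}$.*

The proof is given in Appendix A.2. If the candidates are the true quantiles and $\bar\tau\ge\alpha$, then (b) holds automatically and $\mathcal E(\hat q_{\tau^*})=0$.

## 4 OPTIMALITY

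A *method* is any measurable, possibly randomized, map from $n$ observations to an LPB. The data are general right-censored unless stated otherwise. For a family $\mathcal G$ of censoring distributions, a method is *valid over $\mathcal G$* if it satisfies Definition 1.1 whenever Assumption 1.1 holds and every law of $C\mid X=x$ belongs to $\mathcal G$. Competing methods are therefore allowed to rely on independent censoring.

We call a law $P$ *regular*, with constant $K\ge1$, if:

- $X$ has no atoms;
- $C\mid X,T$ is exponential with rate $\mu(X)\in[1/K,K]$;
- $q_\alpha(x)\in[1/K,K]$ for every $x$;
- $T\mid X=x$ has a density $f(\cdot\mid x)\le K$, which is at least $1/K$ on $[0,q_\alpha(x)+1/K]$.

A method may be tailored to $P$. In particular, it may receive the true quantiles and weights of $P$ as inputs, provided it remains valid when those inputs are wrong.

### 4.1 THE SHAPE CONDITION IS NECESSARY

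Tolerating arbitrary errors in the dropout rate means being valid over all exponential distributions. The next result identifies exactly how much further validity can extend.

**Theorem 4.1.** *Let $\mathcal G$ contain all exponential distributions, and let each member of $\mathcal G$ have a continuously differentiable hazard on $[0,\infty)$.*

*(i) If every member is DFRA, then for every regular $P$ there are methods valid over $\mathcal G$ with $\mathbb E_P\,\mathcal E(\hat L)\to0$.*

*(ii) Otherwise, there are a regular $P$ and $c>0$ such that, for every $n$, every method valid over $\mathcal G$ satisfies $\mathbb P_P(\mathcal E(\hat L)\ge c)\ge1-\delta$.*

The proof is given in Appendix C.2.

### 4.2 THE PRICE OF GENERAL RIGHT CENSORING

For a regular $P$, let $\mathcal N_\eta(P)$ be the set of laws obtained by replacing $\mu$ with a rate function $\mu'$ such that $\sup_x|\mu'(x)-\mu(x)|\le\eta$. On this set, the weights of $P$ have error $O(\eta)$.

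**Theorem 4.2.** *Let $P$ be regular and $0\le\eta\le1/(2K)$. Let $\mathcal G$ be any family of DFRA distributions that contains the exponentials. Then, for all $n\ge1$,*
$$\inf_{\hat L\text{ valid over }\mathcal G}\ \ \sup_{P'\in\mathcal N_\eta(P)}\mathbb E_{P'}\,\mathcal E(\hat L)\ \asymp\ n^{-1/3}+\eta^2,$$
*and `look-ahead` calibration attains this rate. For type-I data and $\eta=0$, the same quantity is of order $n^{-1/2}$. The constants depend only on $K,\alpha,\delta$.*

The proof is given in Appendix C.1. With $\eta=0$, the cube-root lower bound holds at each individual regular law, including independent exponentials $T$ and $C$.

The reason for the gap is as follows. Unmodeled differences in dropout rates reveal themselves through a falling censoring hazard. Under general censoring, deaths among slow dropouts can cancel this signal everywhere except in a short window near the bound. Type-I data record the censoring times of those subjects too.

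For a slightly larger family, the two forms of data differ even in consistency.

**Corollary 4.3.** *Let $\mathcal G$ consist of the exponentials and the distribution with hazard $1+\cos t+4\mathrm e^{-t}$. There is a regular $P$ at which a type-I method valid over $\mathcal G$ has $\mathbb E_P\,\mathcal E(\hat L)=O(n^{-1/2})$, while for general right-censored data every method valid over $\mathcal G$ has $\mathbb E_P\,\mathcal E(\hat L)\ge c>0$, for all $n$.*

The proof is given in Appendix C.3.

## 5 DISCUSSION

Knowledge of how dropout evolves over time can replace knowledge of who drops out. For smooth censoring distributions, we identified exactly which shapes permit this and determined its cost under both forms of right censoring.

The shape condition is a substantive assumption. Staggered enrollment, for example, can produce an increasing censoring hazard, which calls for a different clock. Our guarantee is also not nested with that of `fused` calibration, which needs no shape condition when its weights are accurate.

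Very poor weights can make our bound smaller than the naive one. This can be guarded against by running both methods on the same candidates, each with tolerance $\delta/2$, and keeping the larger bound.

This work is theoretical, and the margin $\Delta_n$ is conservative at moderate sample sizes. The proof of Theorem 3.3 applies equally to any valid upper confidence bound for $\mathbb E\hat\alpha(\tau)$, including variance-adaptive ones. Finally, our lower bounds concern distance from the oracle and assume an event density bounded below near time zero. We have not determined the optimal rate when early deaths are absent.

## REFERENCES

Angelopoulos, A., Bates, S., Candès, E., Jordan, M., and Lei, L. (2021). Learn then test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14.

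Barlow, R. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Candès, E., Lei, L., and Ren, Z. (2023). Conformalized survival analysis. *JRSS B*, 85.

Davidov, H., Feldman, S., Shamai, G., Kimmel, R., and Romano, Y. (2025). Conformalized survival analysis for general right-censored data. *ICLR*.

Farina, R., Tchetgen Tchetgen, E., and Kuchibhotla, A. (2025). Doubly robust and efficient calibration of prediction sets for censored time-to-event outcomes. arXiv:2501.04615.

Gui, Y., Hore, R., Ren, Z., and Barber, R. F. (2024). Conformalized survival analysis with adaptive cut-offs. *Biometrika*, 111.

Honoré, B. and Lleras-Muney, A. (2006). Bounds in competing risks models and the war on cancer. *Econometrica*, 74.

Kiefer, N. (1984). A simple test for heterogeneity in exponential models of duration. *Journal of Labor Economics*, 2.

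Komiyama, Y. and Matsuda, Y. (2026). Partial identification of survival prediction performance under dependent right censoring. arXiv:2610.32488.

Mao, L. (2026). Conformal prediction for censored life history data. arXiv:2611.15724.

Nguyen, X., Wainwright, M., and Jordan, M. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56.

Peterson, A. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: Application to competing risks. *PNAS*, 73.

Proschan, F. (1963). Theoretical explanation of observed decreasing failure rate. *Technometrics*, 5.

Sesia, M. and Svetnik, V. (2025). Doubly robust conformalized survival analysis with right-censored data. *ICML*.

Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48.

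Si, W. and Qiu, H. (2025). Training-set conditionally valid prediction sets with right-censored data. Preprint.

Slud, E. and Rubinstein, L. (1983). Dependent competing risks and summary survival curves. *Biometrika*, 70.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *PNAS*, 72.

Yang, S. and Zhao, W. (2026). When does conformal calibration need censoring weights? Cause-of-failure prediction sets under competing risks. arXiv:2610.08602.

## A PROOFS FOR LOOK-AHEAD CALIBRATION

Write $\rho=(n\kappa)^{-1/2}\le1$. Both scores take values in $\{0,\ \psi_\kappa(w),\ (1+\kappa)w/\kappa\}$. By (3), the variable $Z=\phi+v-1$ lies in $[0,B/\kappa]$. Lemma 3.1 gives $\mathbb EZ\le v$, so $\mathbb EZ^2\le Bv/\kappa$. The same holds for $\phi^{\rm I}$.

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that, for i.i.d. $Z_i\in[0,M]$ with $\mathbb EZ_i^2\le\sigma^2$, the sample mean exceeds its expectation by $\sqrt{2\sigma^2x/n}+Mx/(3n)$ with probability at most $\mathrm e^{-x}$. Thus, for each $\tau$,
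$$\mathbb P\big(\hat\alpha(\tau)\le\mathbb E\hat\alpha(\tau)-\Delta_n\big)\le\delta. \tag{4}$$
For the other tail, $Z\ge0$ implies $\mathbb E\,\mathrm e^{-sZ}\le\exp(-s\mathbb EZ+s^2\mathbb EZ^2/2)$ for $s\ge0$. Chernoff's method then gives, for $d>0$,
$$\mathbb P\big(\hat\alpha(\tau)\ge\mathbb E\hat\alpha(\tau)+d\big)\le\exp\Big(-\frac{d^2}{2Bv\rho^2}\Big). \tag{5}$$

### A.1 VALIDITY WITH ARBITRARY WEIGHTS

*Proof of Theorem 3.3.* If no grid point has $\alpha(\tau_j)>\alpha$, there is nothing to prove. Otherwise, let $j$ be the first such index. It is nonrandom, and $j\ge1$ because $\alpha(0)=0$.

If $\alpha(\hat\tau)>\alpha$, then $\hat\tau\ge\tau_j$, and so $\hat\alpha(\tau_j)\le\alpha-\Delta_n$. Lemma 3.1 gives $\mathbb E\hat\alpha(\tau_j)\ge\alpha(\tau_j)>\alpha$. By (4), this event has probability at most $\delta$. $\square$

### A.2 CONVERGENCE TO THE ORACLE

*Proof of Theorem 3.4.* Given $X$, the variables $T$ and $C$ are independent with densities at most $K$, and the window has length at most $\kappa K$. Therefore $\mathbb P(q\le T<C<q^+)\le K^4\kappa^2/2$. Lemma 3.1 yields
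$$\mathbb E\hat\alpha(\tau)\le\alpha(\tau)+\beta,\qquad\beta=\varepsilon^2+\gamma^2K^4\kappa/2.$$
For the type-I version, the same holds with $\beta=\varepsilon^2$.

Since $\rho/2\le1/J\le\rho$, condition (b) gives
$$\frac{\bar\tau\rho}{2K}\le\alpha(\tau_j)-\alpha(\tau_{j-1})\le K\rho. \tag{6}$$
Set $d_j=\alpha-\Delta_n-\beta-\alpha(\tau_j)$. If $\hat\tau=\tau_J$, then $\alpha(\hat\tau)\ge\alpha$. Otherwise, $\hat\tau=\tau_{j-1}$ for some $j$ with $\hat\alpha(\tau_j)>\alpha-\Delta_n$. For that $j$,
$$\hat\alpha(\tau_j)-\mathbb E\hat\alpha(\tau_j)>d_j,\qquad\alpha-\alpha(\hat\tau)\le\beta+\Delta_n+K\rho+d_j.$$
By (5),
$$\mathbb E\big(\alpha-\alpha(\hat\tau)\big)_+\le\beta+\Delta_n+K\rho+\rho\sum_{j:\,d_j>0}\frac{d_j}{\rho}\exp\Big(-\frac{(d_j/\rho)^2}{2Bv}\Big).$$
By (6), the numbers $d_j/\rho$ are separated by at least $\bar\tau/(2K)$, so the sum is bounded by a constant. Also, $\Delta_n=O(\rho)$. The choice $\kappa=n^{-1/3}$ gives $\rho=n^{-1/3}$, and $\kappa=1$ gives $\rho=n^{-1/2}$. This proves the first bound for both versions.

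If $\hat\tau\ge\tau^*$, then $\mathcal E(\hat L)\le\mathcal E(\hat q_{\tau^*})$. Otherwise, $S(\hat L(X)\mid X)-S(\hat q_{\tau^*}(X)\mid X)$ is nonnegative, and its mean over $X$ is $\alpha-\alpha(\hat\tau)$. In both cases, $\mathcal E(\hat L)\le\mathcal E(\hat q_{\tau^*})+(\alpha-\alpha(\hat\tau))_+$, which proves the second bound. $\square$

## B LAWS WITH HIDDEN GROUPS

### B.1 THE OBSERVED DISTRIBUTION

A *grouped law* $Q$ has an unobserved, finite-valued label $U$ with $C\perp T\mid X,U$. We specify it at each $x$, suppressing $x$ in the notation, by two functions for each group $u$:

- a censoring hazard $\lambda_u$, with survival function $G_u$;
- the function $S_u(t)=Q(T\ge t,\ U=u\mid X=x)$.

Any nonnegative, nonincreasing, locally absolutely continuous functions $S_u$ with $\sum_uS_u(0)=1$ are admissible. We allow $T=\infty$. Write $S_Q=\sum_uS_u$ and $f_Q=-S_Q'$.

Let $Y_u=S_uG_u$. Conditional independence within groups gives
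$$Q(\tilde T\ge t\mid x)=\sum_uY_u(t),\qquad Q(\tilde T\in dt,\ e=0\mid x)=\sum_u\lambda_u(t)Y_u(t)\,dt. \tag{7}$$
These two functions determine the conditional law of $(\tilde T,e)$.

### B.2 THE REFINED PETERSON BOUND

*Proof of Proposition 3.2.* Write $H(t)=\mathbb P(\tilde T\ge t)$ and $\mu=\lambda_{\rm cen}(q)$. As $\kappa\to0$ in (2),
$$\mathbb E\phi\to wH(q)\,(1-\log w+q\mu).$$
Take $w=\mathrm e^{q\mu}$ and apply Lemma 3.1 to obtain the bound.

For sharpness, put $p(t)=(\lambda_{\rm cen}(t)-\mu)/\eta$ for $t\le q$, and $p(t)=0$ afterwards. On $[0,q]$, the hypotheses give $0\le p\le1$ and $0\le-p'\le\eta(1-p^2)$. Use two groups:
$$\lambda_+=\mu+\eta,\quad S_+=\frac{pH}{G_+};\qquad\lambda_0(t)=\lambda_{\rm cen}(\max\{t,q\}),\quad S_0=\frac{(1-p)H}{G_0}.$$
On $[0,q]$, since $\lambda_{\rm ev}\ge\eta$,
$$S_+'=\frac{H}{G_+}\big[p'+p(\eta-\eta p-\lambda_{\rm ev})\big]\le0,\qquad 
S_0'=\frac{H}{G_0}\big[-p'-(1-p)(\eta p+\lambda_{\rm ev})\big]\le0.$$
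After $q$, we have $S_+=0$ and $S_0'=-\lambda_{\rm ev}S_0$. The two functions sum to $1$ at zero, so they are admissible.

The two sums in (7) equal $H$ and $\lambda_{\rm cen}H$, so the observed law is unchanged. Both censoring hazards are nonincreasing, so $C\mid T$ is a mixture of DFRA laws and Assumption 1.2 holds. Finally, $S_Q(q)=H(q)\mathrm e^{q\mu}$. $\square$

### B.3 VALID METHODS MUST COVER GROUPED LAWS

The next lemma hides the label in the fine structure of $X$. This device is standard; see Barber (2020), Shah & Peters (2020), and the related impossibility result of Candès et al. (2023). Write $\mathrm{cov}_Q(L)=Q(T\ge L(X))$.

**Lemma B.1.** *Let $Q$ be a grouped law with atomless $X$ and all censoring laws in $\mathcal G$. Every method valid over $\mathcal G$ satisfies $\mathbb P_Q(\mathrm{cov}_Q(\hat L)\ge1-\alpha)\ge1-\delta$. This holds for either form of data.*

*Proof.* Partition the covariate space into $m$ cells of probability $1/m$, and let $k(x)$ be the cell containing $x$. Let $V_1,\dots,V_m$ be independent uniform variables. Choose a measurable function $u$ such that $u(x,V_1)$ has the law of $U\mid X=x$.

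Define $Q_V$ by keeping the law of $X$ and drawing $(T,C)\mid X=x$ from group $u(x,V_{k(x)})$. Each $Q_V$ satisfies Assumption 1.1 with censoring laws in $\mathcal G$. Now draw $V$, and then a sample from $Q_V$. By validity, $\mathrm{cov}_{Q_V}(\hat L)\ge1-\alpha$ with probability at least $1-\delta$.

Given covariates that occupy distinct cells, the sample has the same conditional law as under $Q$. Its unconditional law is therefore within $n^2/m$ in total variation of that of a sample from $Q$.

The difference $\mathrm{cov}_{Q_V}(\hat L)-\mathrm{cov}_Q(\hat L)$ is a sum of $m$ cell contributions, each at most $1/m$ in absolute value. Given the sample and the method's randomization, the contributions of unoccupied cells are independent with mean zero. The expected absolute difference is thus at most $n/m+m^{-1/2}$. For every $s>0$, it follows that
$$\mathbb P_Q\big(\mathrm{cov}_Q(\hat L)<1-\alpha-s\big)\le\delta+\frac{n^2}{m}+\frac{n/m+m^{-1/2}}{s}.$$
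Let $m\to\infty$, and then $s\to0$. $\square$

**Lemma B.2.** *Let $P$ be regular, and let $P'$ be any law with the same distribution of $(X,T)$. Let $Q$ be as in Lemma B.1, with the same distribution of $X$. Suppose that, at every $x$,*
$$S_Q(q_\alpha)\le1-\alpha-\Delta\qquad\text{and}\qquad f_Q\le2f\ \text{ a.e. on }[0,q_\alpha].$$
*Then every method valid over $\mathcal G$ satisfies $\mathbb P_{P'}(\mathcal E(\hat L)\ge\Delta/2)\ge1-\delta-\mathrm{TV}$. Here, $\mathcal E$ is computed under $P$, and $\mathrm{TV}$ is the total variation distance between the observed samples under $P'$ and $Q$.*

*Proof.* For every $t\ge0$,
$$S_Q(t)\le1-\alpha-\Delta+2\big(S(t)-(1-\alpha)\big)_+.$$
For $t\ge q_\alpha$, this follows from monotonicity. For $t<q_\alpha$, it follows by integrating $f_Q\le2f$ over $[t,q_\alpha]$. Set $t=L(x)$ and average over $x$. Then $\mathrm{cov}_Q(L)\ge1-\alpha$ forces $\mathcal E(L)\ge\Delta/2$. Apply Lemma B.1 and change the sampling law from $Q$ to $P'$. $\square$

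## C PROOFS OF OPTIMALITY

Throughout, $q=q_\alpha(x)$, and $S$, $f$, $\mu$ refer to $P$ at the same $x$.

### C.1 THE OPTIMAL RATES

*Proof of Theorem 4.2.*

**Upper bounds.** Run `look-ahead` calibration with the fixed inputs
$$\hat q_\tau=q_\tau,\qquad\hat w_\tau=\mathrm e^{\mu q_\tau},\qquad\bar\tau=\alpha,\qquad\gamma=\mathrm e^{K^2}.$$
It is valid over $\mathcal G$ by Theorem 3.3. Under any $P'\in\mathcal N_\eta(P)$, Theorem 3.4 applies with constant $2K$, with $\mathcal E(\hat q_{\tau^*})=0$, and with $\varepsilon\le\mathrm e^{K\eta}-1\le2K\eta$. This proves both upper bounds.

**The lower bound $n^{-1/3}$.** Set
$$\theta=\frac1{2K},\qquad a=\frac1{3K},\qquad h=\frac{1-\delta}{2K}\,n^{-1/3},$$
$$A_+(t)=a\min\{h,(q-t)_+\},\qquad A_-(t)=a\min\{h,(q+h-t)_+\}.$$
Let $Q$ have groups $+,-,0$, with censoring rates $\mu+\theta$, $\mu-\theta$, $\mu$, and
$$S_+=A_+,\qquad S_-=\mathrm e^{-2\theta t}A_-,\qquad S_0=S-\mathrm e^{-\theta t}(A_++A_-).$$

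These functions sum to $1$ at zero, and $S_\pm$ are nonincreasing. The term subtracted in $S_0$ is nonincreasing, has slope at most $2a+2\theta ah\le3a=1/K$ in absolute value, and vanishes beyond $q+h$. Since $f\ge1/K$ on $[0,q+h]$, the function $S_0$ is nonincreasing and nonnegative. On this interval we also have $f_Q\le f+2a+2\theta ah\le2f$.

Because $A_+(q)=0$ and $A_-(q)=ah$,
$$S_Q(q)=1-\alpha-ah\,\mathrm e^{-\theta q}(1-\mathrm e^{-\theta q})\le1-\alpha-c_Kh,$$
where $c_K>0$ depends only on $K$, since $\theta q\in[1/(2K^2),1/2]$.

We now compare the observed laws. We have $Y_\pm=\mathrm e^{-(\mu+\theta)t}A_\pm$, and hence
$$\sum_uY_u=S\mathrm e^{-\mu t},\qquad\sum_u\lambda_uY_u=\mu S\mathrm e^{-\mu t}+d(t),\qquad d(t)=\theta\,\mathrm e^{-(\mu+\theta)t}(A_+-A_-).$$
By (7), the law of $\tilde T$ is unchanged. The density of censored observations changes by $d$, and that of uncensored observations by $-d$.

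The function $d$ vanishes outside $[q-h,q+h]$, and $|d|\le\theta ah\,\mathrm e^{-\mu t}$. On this interval, $f\ge1/K$ and $S\ge(1/K-h)/K\ge1/(2K^2)$. The chi-square divergence for one observation, given $x$, is therefore
$$\int_{q-h}^{q+h}d(t)^2\,\mathrm e^{\mu t}\Big(\frac1{\mu S}+\frac1f\Big)dt\le2h(\theta ah)^2(2K^3+K)\le h^3.$$
This also bounds the Kullback–Leibler divergence. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{nh^3/2}\le(1-\delta)/4$. Lemma B.2, with $P'=P$, yields $\mathbb E_P\,\mathcal E(\hat L)\ge c\,n^{-1/3}$.

**The lower bound $\eta^2$.** Let $\bar P$ have the same law of $(X,T)$ as $P$, with censoring rate $\mu\pm\eta$ chosen by a hidden, independent fair coin. Reset $a=1/(14K)$, and put $A(t)=a(q+1/K-t)_+$. Let $Q$ have groups $+,-,0$, with rates $\mu+\eta$, $\mu-\eta$, $\mu$, and
$$S_\pm=\tfrac12S-\mathrm e^{\pm\eta t}A,\qquad S_0=2A.$$

These functions sum to $1$ at zero. On the support of $A$, we have $\eta t\le1$ and $\eta A\le a$, so $|(\mathrm e^{\pm\eta t}A)'|\le6a\le f/2$. The functions are therefore admissible, and $f_Q\le f+14a\le2f$ on that support.

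Relative to $\bar P$, the functions $(Y_+,Y_-,Y_0)$ change by $\mathrm e^{-\mu t}A\cdot(-1,-1,2)$. Neither sum in (7) changes, so $\mathrm{TV}=0$. However,
$$S_Q(q)=1-\alpha-2A(q)(\cosh\eta q-1)\le1-\alpha-a\eta^2/K^3.$$
Lemma B.2, with $P'=\bar P$, gives $\mathbb E_{\bar P}\,\mathcal E(\hat L)\ge c\,\eta^2$.

Finally, apply the cell construction from the proof of Lemma B.1 to $\bar P$. It produces laws in $\mathcal N_\eta(P)$ whose averaged sample distribution is within $n^2/m$ of that under $\bar P$. Since $0\le\mathcal E\le1$, letting $m\to\infty$ shows that the supremum over $\mathcal N_\eta(P)$ is at least $c\,\eta^2$. The larger of the two lower bounds is at least half their sum.

**The type-I lower bound.** Put $\xi=(1-\alpha)(1-\delta)/(2\sqrt n)$. Define a single-group law $Q$ by multiplying $f$ by $1+\xi$ before $q$, and by $1-\xi\alpha/(1-\alpha)$ after $q$. Then $S_Q(q)=1-\alpha-\alpha\xi$ and $f_Q\le2f$. Even for fully observed triples, the chi-square divergence is $\xi^2\alpha/(1-\alpha)$, so $\mathrm{TV}\le(1-\delta)/2$. Lemma B.2 gives the bound $c\,n^{-1/2}$. $\square$

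### C.2 NECESSITY OF THE SHAPE CONDITION

*Proof of Theorem 4.1.* Part (i) follows from the upper bound in Theorem 4.2.

For (ii), take $G_*=\mathrm e^{-\Lambda_*}\in\mathcal G$ that is not DFRA, with hazard $\lambda_*$. The derivative of $\Lambda_*(t)/t$ is positive at some $q>0$, so $q\lambda_*(q)>\Lambda_*(q)$. Set
$$\mu=\lambda_*(q)>0,\qquad\theta=\mu/2,\qquad b=G_*(q)\,\mathrm e^{\mu q}-1>0.$$
Under $P$, let $X,T,C$ be independent, with $X$ uniform on the unit cube, $T$ exponential with $\alpha$-quantile $q$, and $C$ exponential with rate $\mu$. This law is regular.

We insert a small group censored by $G_*$ and mask it with two exponential groups. For $h\in(0,1]$, define
$$z(t)=(q+h-t)_+,\qquad k(t)=\theta^{-1}\big(\mu-\lambda_*(t)\big)G_*(t)\,\mathrm e^{(\mu+\theta)t},$$
$$A_+(t)=\int_t^\infty\big(-(zk)'(s)\big)_+ds,\qquad A_-(t)=\int_t^\infty\big((zk)'(s)\big)_+ds.$$
The functions $A_\pm$ are nonincreasing and Lipschitz, vanish beyond $q+h$, and satisfy $A_+-A_-=zk$.

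Let $M=\max_{[q,q+1]}|k'|$. Since $k(q)=0$, we have $|(zk)'|\le2Mh$ on $(q,q+h)$, and so $A_+(q)\le2Mh^2$. Fix $h$ such that $2Mh\le b/2$.

Let $Q$ have groups $*,+,-,0$, with hazards $\lambda_*$, $\mu+\theta$, $\mu-\theta$, $\mu$, and
$$S_*=az,\qquad S_+=aA_+,\qquad S_-=a\,\mathrm e^{-2\theta t}A_-,\qquad S_0=S-azG_*\mathrm e^{\mu t}-a\,\mathrm e^{-\theta t}(A_++A_-).$$
These functions sum to $1$ at zero. Each perturbation is $a$ times a fixed Lipschitz function supported on $[0,q+h]$, where $f$ is bounded below. For sufficiently small $a>0$, the functions are therefore admissible and $f_Q\le2f$.

We have $Y_*=azG_*$ and $Y_\pm=a\,\mathrm e^{-(\mu+\theta)t}A_\pm$. Consequently,
$$\sum_uY_u=S\mathrm e^{-\mu t},\qquad\sum_u(\lambda_u-\mu)Y_u=(\lambda_*-\mu)\,azG_*+\theta a\,\mathrm e^{-(\mu+\theta)t}zk=0.$$
By (7), $P$ and $Q$ generate exactly the same general right-censored data. Yet
$$S_Q(q)-S(q)=a\Big[-hb+(1-\mathrm e^{-\theta q})\big(A_+(q)-\mathrm e^{-\theta q}A_-(q)\big)\Big]\le a(-hb+2Mh^2)\le-\frac{ahb}{2}.$$
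Lemma B.2, with $\mathrm{TV}=0$, proves (ii) with $c=ahb/4$. $\square$

### C.3 A SEPARATION IN CONSISTENCY

*Proof of Corollary 4.3.* The added distribution has cumulative hazard $\Lambda(t)=t+\sin t+4(1-\mathrm e^{-t})$. At $t=2\pi$, we have $t\Lambda'(t)>4\pi>2\pi+4>\Lambda(t)$, so it is not DFRA. Theorem 4.1(ii) supplies $P$ and the claim for general right-censored data.

On the other hand,
$$2\Lambda(t)-\Lambda(2t)=(2\sin t-\sin2t)+4(1-\mathrm e^{-t})^2\ge0.$$
Indeed, for $t\le\pi$ the first term equals $2\sin t\,(1-\cos t)\ge0$. For $t\ge\pi$, it is at least $-3$, while the second term exceeds $3$.

Thus every member of $\mathcal G$ satisfies (1) with $\kappa=1$. This is all that the proof of Theorem 3.3 requires for the type-I method with $\kappa=1$. Given the quantiles and weights of $P$ as inputs, that method has expected excess coverage $O(n^{-1/2})$ by Theorem 3.4. $\square$
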